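\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\begin{document}
\title{Scalar extended mean field games with terminal constraint and non-monotone costs: strong equilibria up to a sharp horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

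\begin{abstract}
We study scalar linear-quadratic extended mean field games in which the state must vanish at the terminal time. The conditional means of the state and the control enter through Lipschitz functions, all coefficients may depend on the common noise, and the mean drift is assumed to be a bi-Lipschitz function of the mean control. Under one-sided growth bounds, with no monotonicity of the interaction in the cost, we prove that a strong equilibrium exists whenever the horizon is smaller than an explicit $T^*\in(0,\infty]$. In particular, the instantaneous consistency equation for the mean control may have many solutions. If the bounds hold for the slopes of the coefficients, the equilibrium is unique and is given by a decoupling field. For both statements, $T^*$ is optimal over the class of coefficients obeying the bounds. It is infinite under the hypotheses of Hua and Luo, whose theorem we thereby extend. Every equilibrium yields an open-loop $O(1/N)$-Nash equilibrium of the $N$-player game that meets all terminal constraints exactly.
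\end{abstract}

\textbf{MSC-classification}: 93E20; 60H30; 49N80

\section{Introduction}

The theory of mean field games (MFGs), which goes back to Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, describes the equilibria of large populations of small players; see \cite{CD} for the probabilistic theory. In an extended MFG the players also react to the controls of the population, as traders do under price impact \cite{CL}. The law of the controls then solves a fixed point equation at each instant. Unique solvability of this equation is commonly assumed or derived from monotonicity (see e.g. \cite{HL23,JM,LLMS}). Common noise adds a second difficulty. Compactness arguments give only weak equilibria in general \cite{CDL}, whereas one wants strong ones, in which the mean field is adapted to the common noise.

Liquidation models impose, in addition, the constraint $X_T=0$. For one player it has been treated by singular backward equations \cite{AJK} and by decoupling fields \cite{AFKP}. Fu, Graewe, Horst and Popier \cite{FGHP} solved a liquidation MFG with linear interaction, which has to be weak unless the coefficients depend on the common noise only. Campi, Di Persio and Vardanyan \cite{CDV} studied convex terminal constraints with controlled volatilities and proved existence in a linear case without running cost.

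The work closest to ours is that of Hua and Luo \cite{HL}, whose model we adopt. Its drift depends on the mean state and the mean control through nonlinear functions $f$ and $b$, and its cost through nonlinear functions $l$ and $h$. Their main theorem constructs an equilibrium as a monotone limit of penalized ones. It requires deterministic coefficients, a bounded nonnegative initial state, interaction functions that vanish at zero, four sign conditions, and the bound $|1+h'|\ge\varepsilon_0$, which makes the instantaneous fixed point unique.

We improve this theorem in three ways. First, we prove the existence of a strong equilibrium for coefficients driven by the common noise and any square integrable initial state. We keep one consequence of the hypotheses of \cite{HL}, namely that the mean drift is bi-Lipschitz in the mean control. Apart from this, the conditions on the derivatives, including $|1+h'|\ge\varepsilon_0$, are replaced by Lipschitz continuity, growth bounds and the inequality $T<T^*$. The number $T^*$ is explicit. It is infinite in the setting of \cite{HL}, and also for bounded interaction functions of any size. Second, when the bounds hold for the slopes and $T<T^*$, we prove uniqueness among all equilibria and obtain a feedback formula. In the setting of \cite{HL} the penalization error is $O(1/L)$, where $L$ is the penalty. Third, we show that $T^*$ cannot be increased. We also construct approximate equilibria for the $N$-player game, which is formulated but not analyzed in \cite{HL}.

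Our method is to write the equation for the mean state as a weak two-point boundary value problem in a lattice of adapted processes. If its leading nonlinearity is nondecreasing, a shifted resolvent preserves order and Tarski's theorem applies. Otherwise we make the nonlinearity nondecreasing by flattening it at a dense countable family of levels. These levels move so irregularly in time that the adjoint process, being a semimartingale, spends no time on them. A solution of the flattened problem therefore solves the original one.

Several ingredients come from earlier work. Variational first-order conditions under a terminal constraint are used in \cite{BSV}. Shifting an equation to obtain an order preserving map is classical for elliptic problems \cite{Amann}. Tarski's theorem gives strong equilibria of submodular MFGs in \cite{DFFN,Dianetti}; our games need not be submodular. Optimal interval lengths such as $T^*$ are classical for deterministic boundary value problems \cite{BSW,Waltman}. The plan of solving a convexified problem and showing that its solution avoids the modified region comes from the nonconvex calculus of variations \cite{AT}. We have not seen irregular levels used for this purpose.

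The unconstrained version of the model is solved in \cite{LMWZ} for bounded non-monotone data with nondegenerate additive common noise, and in \cite{HL23} under monotonicity conditions, where the two signs $\sigma=\pm1$ used below already appear. Here the state has no diffusion term, so no regularization by noise is available. Our results are restricted to a scalar state and, unlike those of \cite{FGHP}, to coefficients that do not depend on the idiosyncratic noise.

Section 2 describes the model and states the theorems. Section 3 contains the proofs, together with a wellposedness result for the associated forward-backward stochastic differential equation (FBSDE).

\medskip
\textbf{Notations and Conventions.}
We work on a complete probability space with a $\sigma$-field $\cF_0$ and two $d$-dimensional Brownian motions $W,W^0$, all three independent. They generate the filtration $\F$, and $W^0$ generates $\F^0=(\cF^0_t)$. All filtrations are augmented. For a filtration $\mathbb G=(\mathcal G_t)$, $L^2_{\mathbb G}$ is the Hilbert space of real progressive processes with inner product $\la v,v'\ra=\E\int_0^Tv_tv'_t\,dt$ and norm $\|\cdot\|$, ordered by the $dt\otimes\mathbb P$-a.e. inequality. We write $\bar v_t=\E[v_t|\cF^0_t]$.

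Let $\cW_{\mathbb G}$ be the space of processes $x_t=x_0+\int_0^t\dot x_s\,ds$ with $x_0\in L^2(\mathcal G_0)$ and $\dot x\in L^2_{\mathbb G}$. Put
\[
\cV^L_{\mathbb G}=\{z\in\cW_{\mathbb G}:z_0=0\}\quad(0<L<\infty),\qquad
\cV^\infty_{\mathbb G}=\{z\in\cW_{\mathbb G}:z_0=z_T=0\}.
\]
These are Hilbert spaces with norm $\|\dot z\|$. They are stable under $z\mapsto z^+$, and $z^+$ has derivative $\one_{\{z>0\}}\dot z$. The subscript is dropped when $\mathbb G=\F^0$. Terminal terms with a factor $L$ are omitted when $L=\infty$. We set $e_t=1-t/T$ and often suppress $(t,\omega)$. The constant $C$ may change from line to line.

\section{Setting and Main result}

In the $N$-player game, the filtration $\widetilde\F$ is generated by an initial $\sigma$-field and Brownian motions $W^0,\dots,W^N$, all independent. The initial states $\xi^i$ are i.i.d. copies of a random variable $\xi$. Player $i$ chooses $\alpha^i\in L^2_{\widetilde\F}$, and her state follows
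\begin{equation}\label{Nstate}
dx^i_t=\big[A_tx^i_t+B_t\alpha^i_t+f(t,\nu^{N,i}_{\boldsymbol x_t})+b(t,\mu^{N,i}_{\boldsymbol\alpha_t})\big]dt,\qquad x^i_0=\xi^i,
\end{equation}
where $\nu^{N,i}_{\boldsymbol x}=\frac1{N-1}\sum_{j\ne i}x^j$ and $\mu^{N,i}_{\boldsymbol\alpha}=\frac1{N-1}\sum_{j\ne i}\alpha^j$. Subject to $x^i_T=0$, she minimizes
\[
\mathcal J^i(\alpha^i,\boldsymbol\alpha^{-i})=\frac12\E\int_0^T\Big[Q_t\big(x^i_t+l(t,\nu^{N,i}_{\boldsymbol x_t})\big)^2+R_t\big(\alpha^i_t+h(t,\mu^{N,i}_{\boldsymbol\alpha_t})\big)^2\Big]dt .
\]
In the limit model, given $\mu,\nu\in L^2_{\F^0}$ and $\alpha\in L^2_\F$, the state and the cost are
\begin{align*}
X^\alpha_t&=\xi+\int_0^t\big[A_sX^\alpha_s+B_s\alpha_s+f(s,\nu_s)+b(s,\mu_s)\big]ds,\\
\mathcal J(\alpha|\mu,\nu)&=\frac12\E\int_0^T\Big[Q_t\big(X^\alpha_t+l(t,\nu_t)\big)^2+R_t\big(\alpha_t+h(t,\mu_t)\big)^2\Big]dt .
\end{align*}
\textbf{Problem (C-MF)} Find $(\alpha,\mu,\nu)$ such that $\alpha$ minimizes $\mathcal J(\cdot|\mu,\nu)$ among the controls in $L^2_\F$ whose state vanishes at $T$, and $\mu=\bar\alpha$, $\nu=\overline{X^\alpha}$.

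\smallskip\noindent
\textbf{Problem (P-MF)} For $0<L<\infty$, solve the same problem with the constraint removed and $\frac L2\E[(X^\alpha_T)^2]$ added to the cost.

\smallskip
In either case we call $\alpha$ an \emph{equilibrium}; it is strong by definition. The value $L=\infty$ refers to (C-MF). The conditions below are imposed for all $(t,\omega)$.

\smallskip\noindent
\textbf{Assumption (A).} There are constants $K,\delta>0$ such that:
\begin{itemize}
\item[(i)] $\xi\in L^2(\cF_0)$. We write $m=\E[\xi]$.
\item[(ii)] $A,B,Q,R$ are $\F^0$-progressive and bounded by $K$, with $Q\ge0$, $R\ge\delta$ and $|B|\ge\delta$.
\item[(iii)] $f,b,l,h$ are $\F^0$-progressive for fixed $x$ and $K$-Lipschitz in $x$, and their values at $x=0$ belong to $L^2_{\F^0}$.
\item[(iv)] $\beta(t,x):=B_tx+b(t,x)$ satisfies $|\beta(t,x)-\beta(t,x')|\ge\delta|x-x'|$ for all $x,x'$.
\end{itemize}
Under (A), every control in $L^2_\F$ has finite cost, and $\beta(t,\cdot)$ is a bijection with a Lipschitz inverse. Given a sign $\sigma\in\{-1,1\}$, define
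\begin{equation}\label{FGH}
\begin{gathered}
F(t,x)=A_tx+f(t,x),\qquad H(t,x)=\sigma Q_t\big(x+l(t,x)\big),\\
G\big(t,\beta(t,x)\big)=\sigma R_tB_t^{-1}\big(x+h(t,x)\big).
\end{gathered}
\end{equation}
These functions are progressive and uniformly Lipschitz, and their values at $0$ belong to $L^2_{\F^0}$. The next two assumptions involve $\sigma$ and constants $a_-\le a_+$, $\kappa>0$ and $\theta\ge0$. The first restricts only growth.

\smallskip\noindent
\textbf{Assumption (G).} There is a nonnegative $c\in L^2_{\F^0}$ such that, for all $x\in\R$,
\begin{gather*}
a_-x^2-c_t|x|\le x\big(2A_tx+f(t,x)\big)\le a_+x^2+c_t|x|,\\
xG(t,x)\ge\kappa x^2-c_t|x|,\qquad xH(t,x)\ge-\theta x^2-c_t|x| .
\end{gather*}
\textbf{Assumption (M).} For almost every $x\in\R$,
\[
a_-\le2A_t+f'(t,x)\le a_+,\qquad
\sigma\frac{R_t(1+h'(t,x))}{B_t(B_t+b'(t,x))}\ge\kappa,\qquad
\sigma Q_t(1+l'(t,x))\ge-\theta .
\]
The last two inequalities say that $G'\ge\kappa$ and $H'\ge-\theta$, so (M) implies (G). Under (M), the map $x\mapsto x+h(t,x)$ has a uniformly Lipschitz inverse, denoted by $\rho(t,\cdot)$. Finally, let
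\begin{equation}\label{Tstar}
D(p)=\frac{p^2}\kappa+\theta-\min(a_-p,a_+p),\qquad
T^*=\begin{cases}\displaystyle\int_\R\frac{dp}{D(p)}&\text{if }D>0\text{ on }\R,\\[2mm]
\infty&\text{otherwise.}\end{cases}
\end{equation}
Thus $T^*=\infty$ if $\theta=0$. If $a_-=a_+=a$ and $4\theta>\kappa a^2$, then $T^*=\pi(\theta/\kappa-a^2/4)^{-1/2}$.

Our main result is the following.

\begin{Theorem}\label{thm:exist}
Assume (A), (G) and $T<T^*$. Then problem (C-MF) has an equilibrium. If $G(t,\cdot)$ is moreover nondecreasing, there are a smallest and a largest equilibrium state process.
\end{Theorem}

Bounds on the slopes give uniqueness and a feedback form.

\begin{Theorem}\label{thm:unique}
Assume (A), (M) and $T<T^*$.
\begin{itemize}
\item[(i)] Problem (C-MF) has exactly one equilibrium $\alpha^\infty$. For each $t<T$ there is an $\cF^0_t$-measurable random Lipschitz function $u^\infty(t,\cdot,\cdot)$ on $\R^2$, not depending on $\xi$, with the following property. If $X$ is the equilibrium state, then for a.e. $t$, almost surely,
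\begin{equation}\label{feedback}
\alpha^\infty_t=-R_t^{-1}B_tu^\infty(t,X_t,\bar X_t)-h\Big(t,\rho\big(t,-R_t^{-1}B_tu^\infty(t,\bar X_t,\bar X_t)\big)\Big).
\end{equation}
\item[(ii)] Let $\sigma=1$. There is $L_0\ge0$, equal to $0$ if $\theta=0$, such that for $L>L_0$ statement (i) holds for (P-MF), with an equilibrium $\alpha^L$ and a field $u^L$. As $L\to\infty$, $\|\alpha^L-\alpha^\infty\|\to0$, and $u^L(t,x,\nu)\to u^\infty(t,x,\nu)$ in $L^2(\mathbb P)$ for all $t<T$ and $x,\nu\in\R$. If the coefficients are deterministic, then $\|\alpha^L-\alpha^\infty\|\le C/L$.
\end{itemize}
\end{Theorem}

The horizon cannot be improved in terms of $a_\pm,\kappa,\theta$. Beyond it, an arbitrarily small common noise can destroy all equilibria.

\begin{Theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] Let $a_\pm,\kappa,\theta$ be such that $T^*<\infty$, and let $T\ge T^*$. There are deterministic coefficients satisfying (A), and (M) with these constants, for which (C-MF) has no equilibrium if $m\ne0$ and infinitely many if $m=0$.
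\item[(ii)] Let $A=f=b=h=0$, $B=Q=R=1$, $m\ne0$ and $l(t,x)=-2x+\varepsilon W^{0,1}_t$, where $W^{0,1}$ is the first component of $W^0$. If $\varepsilon=0$, (C-MF) has an equilibrium if and only if $T\notin\pi\mathbb N$. If $\varepsilon\ne0$, it has one if and only if $T<\pi$.
\end{itemize}
\end{Theorem}

The last theorem concerns the finite game and does not need uniqueness.

\begin{Theorem}\label{thm:N}
Assume (A) and fix an equilibrium of (C-MF). There is a constant $C$ such that, for each $N\ge1+2K/\delta$, the profile $\hat{\boldsymbol\alpha}$ built from it in subsection \ref{sec:N} gives $x^1_T=\dots=x^N_T=0$ and satisfies
\[
\mathcal J^i(\hat\alpha^i,\hat{\boldsymbol\alpha}^{-i})\le\mathcal J^i(\alpha',\hat{\boldsymbol\alpha}^{-i})+C/N
\]
for every $i$ and every $\alpha'\in L^2_{\widetilde\F}$ such that $x^i_T=0$ under $(\alpha',\hat{\boldsymbol\alpha}^{-i})$.
\end{Theorem}

\begin{remark}
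Assumption (H) of \cite{HL} includes (A)(i)--(iii) with deterministic coefficients and $C^1$ interaction functions, as well as
\[
A\le0,\qquad f'\le0,\qquad l'\ge0,\qquad |1+h'|\ge\varepsilon_0,\qquad \frac{B(b'-Bh')}{R(1+h')}\ge0 .
\]
The last two conditions give
\[
\frac{B^2}R\le\frac{B(B+b')}{R(1+h')}\le\frac{2K^2}{\delta\varepsilon_0},
\]
and hence $|B+b'|\ge\delta\varepsilon_0$. So (A) holds after decreasing $\delta$, and (M) holds with $\sigma=1$, $\theta=0$, $a_\pm=\pm3K$ and $\kappa=\delta\varepsilon_0/(2K^2)$. Since then $T^*=\infty$, Theorem \ref{thm:unique} contains \cite[Theorem 2.1]{HL}. (That statement has $u^\infty(t,X_t,\bar X_t)$ inside $\rho$. We read this as a misprint, because the limiting state equation in \cite{HL} agrees with \eqref{feedback}.) Our proofs use no result of \cite{HL}.
\end{remark}

\begin{remark}
If (A) holds and $f,b,l,h$ are bounded, then $G(t,x)-R_tB_t^{-2}x$ and $H(t,x)-Q_tx$ are bounded for $\sigma=1$. Thus (G) holds with $\theta=0$, and an equilibrium exists for every $T$. An example is $b=0$ with $f,l,h$ of the form $\gamma_t\sin x$, for arbitrary bounded $\F^0$-progressive amplitudes $\gamma$. We do not know whether (A)(iv) can also be replaced by a growth condition.
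\end{remark}

\section{Solving problem (C-MF) via a flattening method}

Subsection \ref{sec:red} reduces the game to an equation for the mean state. This equation is solved for nondecreasing $G$ in subsection \ref{sec:mon} and for general $G$ in subsection \ref{sec:flat}. Subsection \ref{sec:fbsde} treats uniqueness, penalization and the FBSDE. The last two subsections prove Theorems \ref{thm:sharp} and \ref{thm:N}. Assumption (A) is always in force, and finite values of $L$ are considered only when $\sigma=1$.

\subsection{Reduced problem}\label{sec:red}

For $x,\eta\in\cW_\F$ and $0<L\le\infty$, set
\begin{align*}
\cE^L(x;\eta)&=\la G(\dot x-F(x)),\dot\eta-A\eta\ra+\la H(x),\eta\ra+L\E[x_T\eta_T],\\
\cL^L(x;\eta)&=\la RB^{-2}(\dot x-Ax),\dot\eta-A\eta\ra+\la Qx,\eta\ra+L\E[x_T\eta_T].
\end{align*}
\textbf{Problem (R$^L$)} Find $\nu\in me+\cV^L$ such that $\cE^L(\nu;\eta)=0$ for all $\eta\in\cV^L$.

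\smallskip
Gronwall's lemma gives $\|\dot z\|\le C\|\dot z-Az\|$ when $z_0=0$. Hence the bilinear form $\cL^L$ is coercive on $\cV^L_\F$. By the Lax--Milgram lemma there is a unique $\Phi^L\in e+\cV^L$ with $\cL^L(\Phi^L;\cdot)=0$ on $\cV^L$. Note that $\cL^L$ is the form $\cE^L$ of the model $f=b=l=h=0$ with $\sigma=1$, and that this model satisfies (M) with $\theta=0$.

\begin{lemma}\label{lem:red}
The equilibria of (C-MF) for $L=\infty$, and of (P-MF) for $L<\infty$, are in bijection with the solutions $\nu$ of (R$^L$) through
\begin{equation}\label{corr}
\mu=\beta^{-1}(\dot\nu-F(\nu)),\quad
\alpha=\mu+(\xi-m)B^{-1}(\dot\Phi^L-A\Phi^L),\quad
X=\nu+(\xi-m)\Phi^L .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $(\mu,\nu)$, the map $\alpha\mapsto X=X^\alpha$ is an affine bijection from the admissible controls onto $\xi e+\cV^L_\F$. The cost is a convex quadratic function of $X$. Therefore $\alpha$ is optimal if and only if
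\begin{equation}\label{foc}
\la RB^{-1}(\alpha+h(\mu)),\dot\eta-A\eta\ra+\la Q(X+l(\nu)),\eta\ra+L\E[X_T\eta_T]=0\quad\text{for all }\eta\in\cV^L_\F .
\end{equation}
The map $v\mapsto\bar v$ is the orthogonal projection of $L^2_\F$ onto $L^2_{\F^0}$. By independence, $\bar v_t=\E[v_t|\cF^0_T]$, so it commutes with time integration and maps $\cV^L_\F$ onto $\cV^L$. For bounded $\cF_0$-measurable $\chi$ and $\eta\in\cV^L_\F$, it follows that
\begin{equation}\label{chiPhi}
\cL^L(\chi\Phi^L;\eta)=\cL^L(\Phi^L;\overline{\chi\eta})=0 .
\end{equation}
As $\cF_0$ is independent of $\Phi^L$, the left side vanishes for all $\chi\in L^2(\cF_0)$ by approximation.

Suppose that $\alpha$ is admissible, $\mu=\bar\alpha$ and $\nu=\bar X$. Then $\nu\in me+\cV^L$ and $\dot\nu=F(\nu)+\beta(\mu)$, and $V=X-\nu$ satisfies $\dot V-AV=B(\alpha-\mu)$. The left side of \eqref{foc} is therefore
\begin{equation}\label{split}
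\sigma\cE^L(\nu;\bar\eta)+\cL^L(V;\eta).
\end{equation}
The second term vanishes for $\eta\in\cV^L$, because $\bar V=0$. So if $\alpha$ is an equilibrium, then $\nu$ solves (R$^L$), and consequently $\cL^L(V;\cdot)=0$ on $\cV^L_\F$. Coercivity and \eqref{chiPhi} give $V=(\xi-m)\Phi^L$, which proves \eqref{corr}.

Conversely, let $\nu$ solve (R$^L$). The processes in \eqref{corr} satisfy the state equation, $X\in\xi e+\cV^L_\F$, $\bar\alpha=\mu$ and $\bar X=\nu$. Both terms in \eqref{split} vanish, so \eqref{foc} holds.
\end{proof}

We next record a stochastic form of the du Bois-Reymond lemma.

\begin{lemma}\label{lem:dbr}
Let $\mathbb G\in\{\F,\F^0\}$ and $y,k\in L^2_{\mathbb G}$. Then $\la y,\dot\eta\ra=\la k,\eta\ra$ for all $\eta\in\cV^\infty_{\mathbb G}$ if and only if, after changing $y$ on a $dt\otimes\mathbb P$-null set, $M_t=y_t+\int_0^tk_s\,ds$ is a continuous martingale on $[0,T)$ with $M_t\in L^2(\mathbb P)$. In that case
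\begin{equation}\label{yformula}
y_s=\frac1{T-s}\,\E\Big[\int_s^T\big(y_t+(T-t)k_t\big)dt\,\Big|\,\mathcal G_s\Big],\qquad s<T .
\end{equation}
\end{lemma}

\begin{proof}
Put $n=y+\int_0^\cdot k_s\,ds$. By integration by parts, the first condition says that $\la n,\dot\eta\ra=0$ for all $\eta\in\cV^\infty_{\mathbb G}$. Assume this, and take $\dot\eta=\chi(\one_I/|I|-\one_J/|J|)$ with intervals $I,J\subset[s,T]$ and $\chi\in L^2(\mathcal G_s)$. We find that $M_s:=\E[|I|^{-1}\int_In_t\,dt\,|\,\mathcal G_s]$ does not depend on $I\subset[s,T]$. Hence $M$ is a martingale on $[0,T)$ with $M_s\in L^2(\mathbb P)$. It has a continuous version by martingale representation. Letting $I$ shrink to $s$, Lebesgue's differentiation theorem in $L^2(\mathbb P)$ gives $M_s=n_s$ for a.e. $s$. The choice $I=[s,T]$ gives \eqref{yformula}.

Conversely, if $n=M$ is such a martingale, then $\E\int_0^rM_t\dot\eta_t\,dt=\E[M_r\eta_r]$ for $r<T$. Since $\eta_T=0$,
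\[
|\E[M_r\eta_r]|^2\le(T-r)\E[M_r^2]\,\|\dot\eta\|^2\le\|\dot\eta\|^2\int_r^T\E[M_t^2]\,dt .
\]
The right side tends to $0$ as $r\uparrow T$, because $n\in L^2_{\mathbb G}$.
\end{proof}

If $\nu$ solves (R$^L$), the lemma applies to
\begin{equation}\label{yk}
y=-G(\dot\nu-F(\nu)),\qquad k=Ay+H(\nu).
\end{equation}

\subsection{The case of nondecreasing $G$}\label{sec:mon}

Assume (G) and $T<T^*$. Fix $\Lambda\ge\max(\kappa,\theta)$ that is a Lipschitz constant of $F$, $G$ and $H$. Enlarge $c$ so that $c\ge|F(0)|+|G(0)|+|H(0)|$.

The equation $\dot p=D(p)$ has a solution on $[0,T]$. Indeed, if $D$ is not everywhere positive, it has a zero and there is a constant solution. Otherwise the maximal solutions live on open intervals of length $T^*>T$. Fix a solution $p$, taking $p=0$ if $\theta=0$, and put $L_0=2p_T^+$.

Call a triple $(\phi,g,q)$ of $\F^0$-progressive processes \emph{admissible} if
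\begin{equation}\label{adm}
\phi\in[a_--A,\,a_+-A],\qquad g\in[\kappa,\Lambda],\qquad q\in[-\theta,\Lambda].
\end{equation}
To such a triple we attach
\[
\cB(z,\eta)=\la g(\dot z-\phi z),\dot\eta-A\eta\ra+\la qz,\eta\ra,\qquad
w_t=\exp\int_0^t(A_s-\phi_s)\,ds .
\]
The processes $w$, $1/w$ and $\dot w$ are bounded uniformly over admissible triples. So multiplication by $w$ is a uniformly bounded operator on $\cV^L$.

\begin{lemma}\label{lem:coer}
There is $c_0>0$ such that, for all $L\in(L_0,\infty]$, all admissible triples and all $z\in\cV^L$,
\[
\cB(z,wz)+L\E[w_Tz_T^2]\ge c_0\big(\|\dot z\|^2+L\E[z_T^2]\big).
\]
\end{lemma}

\begin{proof}
Put $v=\dot z-\phi z$. Then $\frac d{dt}(wz)-Awz=wv$, so $\cB(z,wz)=\E\int_0^Tw(gv^2+qz^2)\,dt$. Moreover,
\[
\frac d{dt}(wpz^2)=w\big[(\dot p+(A+\phi)p)z^2+2pzv\big],\qquad
\dot p+(A+\phi)p\ge\frac{p^2}\kappa+\theta ,
\]
where the inequality follows from \eqref{Tstar} and \eqref{adm}. Therefore
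\[
w(gv^2+qz^2)+\frac d{dt}(wpz^2)\ge\kappa w\Big(v+\frac p\kappa z\Big)^2 .
\]
After integration,
\[
\cB(z,wz)+p_T\E[w_Tz_T^2]\ge\kappa\,\E\int_0^Tw\big(\dot z-(\phi-p/\kappa)z\big)^2dt .
\]
Since $z_0=0$ and $\phi-p/\kappa$ is bounded, Gronwall's lemma bounds the right side from below by $\|\dot z\|^2/C$. If $L=\infty$, then $z_T=0$. If $L_0<L<\infty$, then $L-p_T\ge L/2$. The claim follows in both cases.
\end{proof}

We use two classical results. The Browder--Minty theorem \cite[Theorem 26.A]{Zeidler} states that a continuous, monotone and coercive map from a separable real Hilbert space to its dual is onto. Tarski's theorem \cite{Tarski} states that an order preserving self-map of a complete lattice has a smallest and a largest fixed point.

\begin{lemma}\label{lem:mon}
Assume (G), $T<T^*$ and $L\in(L_0,\infty]$, and let $G(t,\cdot)$ be nondecreasing. Then (R$^L$) has a smallest and a largest solution.
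\end{lemma}

\begin{proof}
Write $\cE(z;\eta)$ for $\cE^L(me+z;\eta)$.

\textbf{Step 1: a decomposition.} Given $z\in\cV^L$, put $x=me+z$ and $v=\dot x-F(x)$. Let $\phi,g,q$ be the projections of $F(x)/x$, $G(v)/v$ and $H(x)/x$ on the three intervals in \eqref{adm}. Where a denominator vanishes, take the left endpoint. By (G) and the Lipschitz bounds,
\[
|F(x)-\phi x|\le c,\qquad|G(v)-gv|\le c,\qquad|H(x)-qx|\le c .
\]
So $G(v)-g(\dot z-\phi z)$ and $H(x)-qz$ are bounded in absolute value by $C(c+|m|)$. For this admissible triple we obtain
\begin{equation}\label{dec}
\big|\cE(z;\eta)-\cB(z,\eta)-L\E[z_T\eta_T]\big|\le C\|\dot\eta\|,\qquad\eta\in\cV^L,
\end{equation}
with $C$ independent of $z$. By Young's inequality there is a constant $\lambda_1$ such that
\begin{equation}\label{garding}
\cE(z;z)\ge\frac\kappa2\|\dot z\|^2-\lambda_1\|z\|^2-C\|\dot z\|,\qquad z\in\cV^L .
\end{equation}

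\textbf{Step 2: an order preserving resolvent.} Let $z,z'\in\cV^L$ and $\Delta=z-z'$. Taking difference quotients of $F$, $G$ and $H$, we can write
\[
\cE(z;\eta)-\cE(z';\eta)=\la\hat g(\dot\Delta-\hat\phi\Delta),\dot\eta-A\eta\ra+\la\hat q\Delta,\eta\ra+L\E[\Delta_T\eta_T],
\]
with $|\hat\phi-A|\le K$, $0\le\hat g\le\Lambda$ and $|\hat q|\le\Lambda$. Pointwise, $(\dot\Delta-\hat\phi\Delta)(\dot\Delta-A\Delta)\ge-K^2\Delta^2/4$. With $\lambda_2=\Lambda(1+K^2/4)$, this gives
\begin{equation}\label{tmon}
\cE(z;\eta)-\cE(z';\eta)\ge-\lambda_2\|\eta\|^2\qquad\text{for }\eta=\Delta\text{ and for }\eta=\Delta^+ .
\end{equation}
Fix $\lambda>\max(\lambda_1,\lambda_2)$. The map $z\mapsto\cE(z;\cdot)+\lambda\la z,\cdot\ra$ from $\cV^L$ to its dual is Lipschitz, monotone by \eqref{tmon}, and coercive by \eqref{garding}. Hence for each $\psi\in L^2_{\F^0}$ there is $z\in\cV^L$ with
\begin{equation}\label{res}
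\cE(z;\eta)=\lambda\la\psi-z,\eta\ra\qquad\text{for all }\eta\in\cV^L .
\end{equation}
If $z,z'$ correspond to $\psi\le\psi'$, then \eqref{tmon} gives
\[
(\lambda-\lambda_2)\|\Delta^+\|^2\le\lambda\la\psi-\psi',\Delta^+\ra\le0 ,
\]
so $z\le z'$. In particular $z=:S\psi$ is unique, and $S:L^2_{\F^0}\to L^2_{\F^0}$ preserves order. The solutions of (R$^L$) are exactly the processes $me+z$ with $Sz=z$.

\textbf{Step 3: an invariant interval.} Let
\[
\mathcal U=\{\psi\in L^2_{\F^0}:0\le\psi\le(S\psi)^+\}.
\]
This set contains $0$, and it is closed under pairwise maxima because $S$ preserves order.

We claim that $\mathcal U$ is bounded. Let $\psi\in\mathcal U$ and $z=S\psi$, and take the triple that Step 1 attaches to $z$. Test \eqref{res} with $\eta=wz^+$. The right side is nonpositive, since $\psi\le z$ on $\{z>0\}$. Both $\eta$ and $\dot\eta$ vanish a.e. outside $\{z>0\}$, so $\cB(z,\eta)=\cB(z^+,wz^+)$; also $z_T\eta_T=w_T(z_T^+)^2$. By \eqref{dec} and Lemma \ref{lem:coer},
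\[
c_0\big\|\tfrac d{dt}z^+\big\|^2\le C\big\|\tfrac d{dt}z^+\big\| .
\]
Thus $\|\psi\|\le\|z^+\|\le C$, as claimed.

The essential supremum $\psi^*$ of $\mathcal U$ is the limit of an increasing sequence in $\mathcal U$, so it belongs to $L^2_{\F^0}$. Every $\psi\in\mathcal U$ satisfies $\psi\le(S\psi)^+\le(S\psi^*)^+$, whence $\psi^*\le(S\psi^*)^+$. Applying the order preserving map $(S\,\cdot)^+$ shows that $(S\psi^*)^+\in\mathcal U$. Therefore $S\psi^*\le\psi^*$. Moreover, if $Sz=z$, then $z\le S(z^+)$, so $z^+\in\mathcal U$ and $z\le\psi^*$.

The same argument, with the order reversed and $z\wedge0$ in place of $z^+$, gives $\psi_*\le0$ in $L^2_{\F^0}$ that satisfies $S\psi_*\ge\psi_*$ and lies below every fixed point. The order interval $[\psi_*,\psi^*]$ of $L^2_{\F^0}$ is a complete lattice, is mapped into itself by $S$, and contains all fixed points. Tarski's theorem finishes the proof.
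\end{proof}

\begin{remark}\label{rem:general}
The last two proofs use no special property of the Brownian filtration. Of $me$ they use only that it belongs to $\cW$ and vanishes at $T$. They therefore apply on any interval $[s,T]$ with an initial value $\chi\in L^2(\cF^0_s)$. For deterministic data they also apply with the trivial filtration.
\end{remark}

\subsection{Removing the monotonicity}\label{sec:flat}

We first choose the irregular function that will carry the flat levels. Let $\epsilon_j(t)\in\{0,1\}$ be the parity of $\lfloor16^jt\rfloor$, and put
\[
\zeta(t)=\sum_{j\ge1}3^{-j}\epsilon_j(t).
\]
A shift of $t$ by $16^{-n}$ changes $\epsilon_n$ and leaves $\epsilon_j$ unchanged for $j>n$. Hence $3^n(\zeta(t+16^{-n})-\zeta(t))$ is an integer that is not divisible by $3$, and
\begin{equation}\label{rough}
|\zeta(t+16^{-n})-\zeta(t)|\ge3^{-n}\qquad\text{for all }t\ge0,\ n\ge1 .
\end{equation}

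\begin{lemma}\label{lem:avoid}
If $y,k\in L^2_{\F^0}$ satisfy the equivalent conditions of Lemma \ref{lem:dbr}, then $y_t-\zeta(t)\notin\mathbb Q$ holds $dt\otimes\mathbb P$-a.e.
\end{lemma}

\begin{proof}
Fix $r<r'<T$ and let $0<\tau\le r'-r$. By orthogonality of martingale increments,
\[
\int_0^r\E|M_{t+\tau}-M_t|^2dt=\int_0^r\big(\E[M_{t+\tau}^2]-\E[M_t^2]\big)dt\le\tau\,\E[M_{r'}^2].
\]
Also $\E|\int_t^{t+\tau}k_s\,ds|^2\le\tau\|k\|^2$. So, with $C$ independent of $\tau$,
\begin{equation}\label{incr}
\E\int_0^r|y_{t+\tau}-y_t|^2dt\le C\tau .
\end{equation}
Fix $\gamma\in\mathbb Q$ and define
\[
\Sigma=\{(t,\omega):t\le r,\ y_t=\zeta(t)+\gamma\},\qquad
\Sigma_n=\{(t,\omega)\in\Sigma:(t+16^{-n},\omega)\in\Sigma\}.
\]
Write $|\cdot|$ for the measure $dt\otimes\mathbb P$. Time translations are continuous in $L^1(\R\times\Omega)$, so $|\Sigma_n|\to|\Sigma|$. By \eqref{rough} and \eqref{incr}, $9^{-n}|\Sigma_n|\le C\,16^{-n}$ for large $n$. Hence $|\Sigma|=0$. A countable union over $\gamma$ and over a sequence $r\uparrow T$ gives the result.
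\end{proof}

With $\Lambda$ and $c$ as in subsection \ref{sec:mon}, assumption (G) gives $G^-\le G\le G^+$, where
\[
G^-(t,v)=\min(\kappa v,\Lambda v)-c_t,\qquad G^+(t,v)=\max(\kappa v,\Lambda v)+c_t .
\]
Both bounds are increasing in $v$ and tend to $\pm\infty$ as $v\to\pm\infty$.

\begin{lemma}\label{lem:flat}
Under (G) there is a function $\widetilde G$, $\F^0$-progressive for fixed $v$, nondecreasing and $\Lambda$-Lipschitz in $v$, such that $G^-\le\widetilde G\le G^+$ and, for every $(t,\omega,v)$,
\begin{equation}\label{alt}
\widetilde G(t,v)=G(t,v)\qquad\text{or}\qquad\widetilde G(t,v)-\zeta(t)\in\mathbb Q .
\end{equation}
\end{lemma}

\begin{proof}
Enumerate $\mathbb Q$ without repetition as $(\gamma_n)_{n\ge1}$. Fix $(t,\omega)$, and put $d_n=\zeta(t)+\gamma_n$ and $G_0=G$.

Suppose that $G_{n-1}$ is $\Lambda$-Lipschitz and lies between $G^-$ and $G^+$. Then the set $\{v:G_{n-1}(v)=d_n\}$ is nonempty and compact. Let $I_n=[v_n^-,v_n^+]$ be its convex hull, and define
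\[
G_n=d_n\ \text{ on }I_n,\qquad G_n=G_{n-1}\ \text{ outside }I_n .
\]
The two expressions agree at $v_n^\pm$, so $G_n$ is $\Lambda$-Lipschitz. For $v\in I_n$,
\[
G^-(v)\le G^-(v_n^+)\le d_n\le G^+(v_n^-)\le G^+(v),
\]
so $G^-\le G_n\le G^+$. Progressive measurability is preserved as well. Indeed, $v_n^-\le a$ if and only if $\sup_{v\in\mathbb Q,\,v<a}G_{n-1}(v)\ge d_n$, and there is a symmetric description of $v_n^+\ge a$.

We claim that, for all $n\ge j$,
\begin{equation}\label{sign}
G_n<d_j\ \text{ to the left of }I_j,\qquad G_n=d_j\ \text{ on }I_j,\qquad G_n>d_j\ \text{ to the right of }I_j .
\end{equation}
For $n=j$ this follows from the intermediate value theorem. Let $n>j$ and suppose that it holds for $G_{n-1}$. If $d_n>d_j$, then $\{G_{n-1}=d_n\}$ lies in the open half-line to the right of $I_j$, and so does its convex hull $I_n$. The only new value, $d_n$, exceeds $d_j$, so \eqref{sign} holds for $G_n$. The case $d_n<d_j$ is symmetric.

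This argument also shows that the intervals $I_n$ are pairwise disjoint. For each $v$, the sequence $G_n(v)$ therefore changes at most once. Its limit $\widetilde G$ is progressive, $\Lambda$-Lipschitz and between $G^-$ and $G^+$. It satisfies \eqref{alt}, and \eqref{sign} for every $j$.

Finally, suppose that $v<v'$ and $\widetilde G(v)>\widetilde G(v')$. Some $d_j$ lies strictly between these two values. By \eqref{sign}, $v$ is to the right of $I_j$ and $v'$ is to its left, which is impossible. Hence $\widetilde G$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Replace $h$ by $\tilde h(t,x)=\sigma B_tR_t^{-1}\widetilde G(t,\beta(t,x))-x$. In \eqref{FGH} this replaces $G$ by $\widetilde G$ and leaves $F$ and $H$ unchanged. The new model satisfies (A) with a larger $K$, and (G) with the same $a_\pm,\kappa,\theta$. By Lemma \ref{lem:mon} there is $\nu\in me+\cV^\infty$ such that, with $v=\dot\nu-F(\nu)$,
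\begin{equation}\label{flateq}
\la\widetilde G(v),\dot\eta-A\eta\ra+\la H(\nu),\eta\ra=0\qquad\text{for all }\eta\in\cV^\infty .
\end{equation}
Lemma \ref{lem:avoid} applies to $y=\widetilde G(v)$ and $k=Ay-H(\nu)$. It shows that $\widetilde G(t,v_t)-\zeta(t)\notin\mathbb Q$ almost everywhere. By \eqref{alt}, $\widetilde G(t,v_t)=G(t,v_t)$ almost everywhere. So \eqref{flateq} says that $\nu$ solves the original problem (R$^\infty$), and Lemma \ref{lem:red} provides an equilibrium.

If $G$ is nondecreasing, Lemma \ref{lem:mon} applies to $G$ itself. The formula $X=\nu+(\xi-m)\Phi^\infty$ turns the extreme solutions of (R$^\infty$) into extreme equilibrium states.
\end{proof}

\subsection{The decoupling field and the FBSDE associated to problem (C-MF)}\label{sec:fbsde}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $L\in(L_0,\infty]$. Under (M), difference quotients of $F,G,H$ lie in the intervals \eqref{adm}; where a denominator vanishes we again take the left endpoint. So for any $x,x'\in\cW$ there is an admissible triple such that, with $\Delta=x-x'$,
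\begin{equation}\label{lin}
\cE^L(x;\eta)-\cE^L(x';\eta)=\cB(\Delta,\eta)+L\E[\Delta_T\eta_T].
\end{equation}

\textbf{Step 1: existence and uniqueness.} Lemma \ref{lem:mon} gives a solution $\nu^L$ of (R$^L$). If $x,x'$ are two solutions, then $\Delta\in\cV^L$. Taking $\eta=w\Delta$ in \eqref{lin}, we get $\Delta=0$ from Lemma \ref{lem:coer}. By Lemma \ref{lem:red} there is exactly one equilibrium $\alpha^L$.

\textbf{Step 2: convergence.} Let $\sigma=1$ and $L<\infty$. The space $\cV^L=\cV^1$ does not depend on $L$. Since $\nu^\infty_T=0$, neither does the bounded linear functional $\ell=\cE^L(\nu^\infty;\cdot)$ on $\cV^1$, and $\ell$ vanishes on $\cV^\infty$. Apply \eqref{lin} to $\Delta=\nu^L-\nu^\infty$ and $\eta^L=w\Delta$. Lemma \ref{lem:coer} gives
\begin{equation}\label{pen}
c_0\big(\|\dot\Delta\|^2+L\E[\Delta_T^2]\big)\le-\ell(\eta^L)\le C\|\dot\Delta\| ,
\end{equation}
with constants independent of $L$. Thus $(\eta^L)$ is bounded in $\cV^1$ and $\eta^L_T\to0$ in $L^2(\mathbb P)$. Every weak limit point of $\eta^L$ as $L\to\infty$ therefore lies in $\cV^\infty$, and so $\ell(\eta^L)\to0$. By \eqref{pen}, $\|\dot\nu^L-\dot\nu^\infty\|\to0$.

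Suppose now that the coefficients are deterministic. Remark \ref{rem:general} gives a deterministic solution $x$ for the trivial filtration. It solves (R$^L$), because $\cE^L(x;\eta)=\cE^L(x;\E[\eta])$. By uniqueness $\nu^L$ and $\nu^\infty$ are deterministic, and so is $\eta^L$. Then $\eta^L-\eta^L_T(1-e)\in\cV^\infty$, so $\ell(\eta^L)=\eta^L_T\,\ell(1-e)$. The first inequality in \eqref{pen} now yields $|\Delta_T|\le C/L$. The function $z=\Delta-\Delta_T(1-e)$ lies in $\cV^\infty$, and $\cB(\Delta,wz)=0$ by \eqref{lin}. Hence
\[
c_0\|\dot z\|^2\le\cB(z,wz)=-\Delta_T\,\cB(1-e,wz)\le C|\Delta_T|\,\|\dot z\| ,
\]
which gives $\|\dot\nu^L-\dot\nu^\infty\|\le C/L$.

Applied to the model without interaction, these arguments give the same conclusions for $\Phi^L-\Phi^\infty$. By \eqref{corr} and the independence of $\xi$ and $W^0$,
\[
\|\alpha^L-\alpha^\infty\|\le C\big(\|\dot\nu^L-\dot\nu^\infty\|+\|\dot\Phi^L-\dot\Phi^\infty\|\big).
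\]
This proves the assertions on $\alpha^L$.

\textbf{Step 3: the decoupling field.} Let $L\in(L_0,\infty]$, $s<T$ and $\chi\in L^2(\cF^0_s)$. By Remark \ref{rem:general} and Step 1, the reduced problem on $[s,T]$ with initial value $\chi$ has a unique solution $x^\chi$. Let $y^\chi$ be the associated process \eqref{yk}, with $y^\chi_s$ given by \eqref{yformula}.

Take a second initial value $\chi'$ and an event $\Gamma\in\cF^0_s$. Put $\Delta=x^\chi-x^{\chi'}$, $e^s_t=(T-t)/(T-s)$ and $z=\one_\Gamma(\Delta-(\chi-\chi')e^s)$. Then $wz$ is a test process on $[s,T]$, and \eqref{lin} gives
\[
\cB(z,wz)+L\E[w_Tz_T^2]=-\cB\big(\one_\Gamma(\chi-\chi')e^s,wz\big).
\]
By Lemma \ref{lem:coer}, $\E\int_s^T\dot z_t^2\,dt\le C_s\E[\one_\Gamma|\chi-\chi'|^2]$, where $C_s$ depends on $s$ but not on $L$. Since $\Gamma$ is arbitrary,
\[
\E\Big[\int_s^T(\dot\Delta_t^2+\Delta_t^2)\,dt\,\Big|\,\cF^0_s\Big]\le C_s|\chi-\chi'|^2 .
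\]
Together with \eqref{yformula} and \eqref{yk}, this yields
\begin{equation}\label{lip}
|y^\chi_s-y^{\chi'}_s|\le C_s|\chi-\chi'|\qquad\text{a.s.}
\end{equation}
Define $U^L(s,a)=y^a_s$ for $a\in\mathbb Q$ and extend it to $a\in\R$ by continuity. Using \eqref{lip} for all rational constants $\chi'$, we obtain $y^\chi_s=U^L(s,\chi)$ a.s. For the model without interaction this field is linear, and we write it as $P^L_sa$. Set
\[
u^L(s,x,\nu)=P^L_s(x-\nu)+\sigma U^L(s,\nu).
\]
The restrictions of $\nu^L$ and $\Phi^L$ to $[s,T]$ solve the corresponding problems on $[s,T]$, since test processes can be extended by zero. Let $(\mu,X)$ be as in \eqref{corr} and put $Y=-RB^{-1}(\alpha^L+h(\mu))$. For a.e. $s$ we get
\[
Y_s=\sigma U^L(s,\nu^L_s)+(\xi-m)P^L_s\Phi^L_s=u^L(s,X_s,\bar X_s),\qquad
\bar Y_s=u^L(s,\bar X_s,\bar X_s).
\]
Since $\mu+h(\mu)=-R^{-1}B\bar Y$, we have $\mu=\rho(-R^{-1}B\bar Y)$, and \eqref{feedback} follows. Finally, let $\sigma=1$. Step 2 on $[s,T]$ and formula \eqref{yformula} show that $U^L(s,a)\to U^\infty(s,a)$ and $P^L_s\to P^\infty_s$ in $L^2(\mathbb P)$.
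\end{proof}

Hua and Luo \cite{HL} also consider the following system, whose backward part has no terminal condition:
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_t&=\big[A_tX_t-B_t^2R_t^{-1}Y_t-B_th(t,\mu_t)+f(t,\bar X_t)+b(t,\mu_t)\big]dt,\\
dY_t&=-\big[A_tY_t+Q_tX_t+Q_tl(t,\bar X_t)\big]dt+Z_t\,dW_t+Z^0_t\,dW^0_t,\quad t<T,\\
\mu_t&=\rho(t,-R_t^{-1}B_t\bar Y_t),\qquad X_0=\xi,\qquad X_T=0 .
\end{aligned}\right.
\end{equation}
Their uniqueness statement concerns solutions with $X,Y\ge0$. No such restriction is needed.

\begin{Theorem}
Assume (A), (M) and $T<T^*$. Then \eqref{fbsde} has exactly one solution with $X\in\cW_\F$, $Y\in L^2_\F$, and $Z,Z^0$ progressive and square integrable on $[0,r]\times\Omega$ for every $r<T$.
\end{Theorem}

\begin{proof}
For the equilibrium, put $Y=-RB^{-1}(\alpha^\infty+h(\mu))$. The first and third lines of \eqref{fbsde} then hold. The second follows from \eqref{foc}, Lemma \ref{lem:dbr} and martingale representation. Conversely, given a solution, put $\alpha=-R^{-1}BY-h(\mu)$ and $\nu=\bar X$. Then $\bar\alpha=\mu$ and $X=X^\alpha$, and Lemma \ref{lem:dbr} gives \eqref{foc}. So $\alpha=\alpha^\infty$. This determines $X$ and $Y$, and hence $Z$ and $Z^0$.
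\end{proof}

\subsection{Sharpness of the horizon}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:red} it suffices to study (R$^\infty$). We take $\sigma=1$.

(i) Let $\theta_0=\max_p[\min(a_-p,a_+p)-p^2/\kappa]\ge0$. As a function of $\theta$, $T^*$ is finite exactly on $(\theta_0,\infty)$ and is continuous there. It tends to $\infty$ as $\theta\downarrow\theta_0$, because the limiting function $D$ is nonnegative, locally Lipschitz and has a zero. Decreasing $\theta$ only strengthens (M), so we may assume that $T=T^*$.

Let $p$ be the solution of $\dot p=D(p)$ on $(0,T)$ that increases from $-\infty$ to $\infty$. Put $a_t=a_+$ where $p_t<0$ and $a_t=a_-$ elsewhere. Then $\dot p=p^2/\kappa+\theta-ap$. Choose
\[
A=b=h=0,\quad B=Q=1,\quad R=\kappa,\quad f(t,x)=a_tx,\quad l(t,x)=-(1+\theta)x .
\]
Assumptions (A) and (M) hold, with $G(v)=\kappa v$ and $H(x)=-\theta x$. Consider the linear system
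\begin{equation}\label{ode}
\dot x=ax-y/\kappa,\qquad\dot y=\theta x .
\end{equation}
The functions $x^*_t=\exp\int_{T/2}^t(a_s-p_s/\kappa)\,ds$ and $y^*=px^*$ solve it on $(0,T)$, so they extend to a nonzero solution on $[0,T]$. Since $y^*$ is bounded and $|p|\to\infty$ at both ends, $x^*_0=x^*_T=0$.

If $\nu$ solves (R$^\infty$) and $y$ is given by \eqref{yk}, then $(\E[\nu],\E[y])$ solves \eqref{ode} by Lemma \ref{lem:dbr}. The solutions of \eqref{ode} with $x_T=0$ form a one-dimensional space. So $\E[\nu]$ is a multiple of $x^*$, and $m=0$. If $m=0$, every multiple of $x^*$ solves (R$^\infty$), again by Lemma \ref{lem:dbr}.

(ii) Here (M) holds with $a_\pm=0$ and $\kappa=\theta=1$. Thus $T^*=\pi$, and there is an equilibrium for $T<\pi$. The equation in (R$^\infty$) reads
\begin{equation}\label{example}
\la\dot\nu,\dot\eta\ra-\la\nu,\eta\ra+\varepsilon\la W^{0,1},\eta\ra=0,\qquad\eta\in\cV^\infty .
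\end{equation}
If $T\in\pi\mathbb N$, the choice $\eta_t=\sin t$ gives $m=0$, so there is no solution for any $\varepsilon$. If $T\notin\pi\mathbb N$ and $\varepsilon=0$, then $\nu_t=m\sin(T-t)/\sin T$ is a solution.

It remains to treat $T>\pi$ and $\varepsilon\ne0$. Suppose that $\nu$ is a solution. Put $s=T-\pi$ and take $\eta_t=\chi\sin(t-s)\one_{\{t\ge s\}}$ with $\chi\in L^2(\cF^0_s)$. Then \eqref{example} becomes $\E[\chi(2\varepsilon W^{0,1}_s-\nu_s)]=0$, so $\nu_s=2\varepsilon W^{0,1}_s$. For $0<\tau<s$ the variable $\nu_{s-\tau}$ is $\cF^0_{s-\tau}$-measurable, and therefore
\[
4\varepsilon^2\tau\le\E|\nu_s-\nu_{s-\tau}|^2\le\tau\,\E\int_{s-\tau}^s\dot\nu_t^2\,dt .
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ gives a contradiction.
\end{proof}

\subsection{The $N$-player game}\label{sec:N}

Let $(\mu,\nu)$ be the mean field of an equilibrium of (C-MF). Define $(\alpha^i,X^i)$ by \eqref{corr}, with $L=\infty$ and $\xi^i$ in place of $\xi$. Since the dynamics \eqref{Nstate} are coupled, the controls $\alpha^i$ need not bring the states to zero. We therefore keep the trajectories $X^i$ and correct the controls. Put $\hat\nu^i=\nu^{N,i}_{\boldsymbol X}$, and define $\hat{\boldsymbol\alpha}$ by
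\begin{equation}\label{hat}
B\hat\alpha^i+b(\mu^{N,i}_{\hat{\boldsymbol\alpha}})=B\alpha^i+b(\mu)+f(\nu)-f(\hat\nu^i),\qquad1\le i\le N .
\end{equation}
These controls may depend on all the initial states, as the definition of the game allows.

\begin{proof}[Proof of Theorem \ref{thm:N}]
All constants below are independent of $N$.

\textbf{Step 1: solving \eqref{hat}.} Fix $(t,\omega)$, and define $\Theta:\R^N\to\R^N$ by $\Theta^i(\boldsymbol v)=Bv^i+b(\mu^{N,i}_{\boldsymbol v})$. Let $\Delta=\boldsymbol v-\boldsymbol v'$, $\Delta^\circ=\frac1N\sum_j\Delta^j$ and $\gamma=\Theta(\boldsymbol v)-\Theta(\boldsymbol v')$. For suitable difference quotients $k_i$ of $b$,
\[
\gamma^i=B_i(\Delta^i-\Delta^\circ)+(B+k_i)\Delta^\circ,\qquad B_i:=B-\frac{k_i}{N-1}.
\]
Since $N-1\ge2K/\delta$, the numbers $B_i$ have a common sign and $\delta/2\le|B_i|\le2K$. By (A)(iv), the numbers $B+k_i$ have a common sign and $\delta\le|B+k_i|\le2K$. Dividing by $B_i$ and averaging over $i$ gives $|\Delta^\circ|\le\frac CN\sum_j|\gamma^j|$. Consequently
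\begin{equation}\label{inv}
|\Delta^i|\le C\Big(|\gamma^i|+\frac1N\sum_j|\gamma^j|\Big).
\end{equation}
So $\Theta$ is injective and has closed range. Its range is also open, by invariance of domain, and hence $\Theta$ is a homeomorphism of $\R^N$. Thus \eqref{hat} has a unique solution. It is progressive, because $\Theta$ is progressive in $(t,\omega)$ and continuous in $\boldsymbol v$.

By independence, $\|\hat\nu^i-\nu\|+\|\mu^{N,i}_{\boldsymbol\alpha}-\mu\|\le CN^{-1/2}$. Hence $\|\Theta^i(\hat{\boldsymbol\alpha})-\Theta^i(\boldsymbol\alpha)\|\le CN^{-1/2}$. With $\hat\mu^i=\mu^{N,i}_{\hat{\boldsymbol\alpha}}$, estimate \eqref{inv} gives
\begin{equation}\label{lln}
\|\hat\alpha^i-\alpha^i\|+\|\hat\mu^i-\mu\|+\|\hat\nu^i-\nu\|\le CN^{-1/2}.
\end{equation}
By \eqref{hat}, the states under $\hat{\boldsymbol\alpha}$ are $x^i=X^i$, and they all vanish at $T$.

\textbf{Step 2: the cost of the profile.} Fix $i$. Suppose that player $i$ faces averages $\mu',\nu'\in L^2_{\widetilde\F}$ and has state $X^i+z$ with $z\in\cV^\infty_{\widetilde\F}$. Twice her cost is $\|\mathsf Tz+\mathsf D(\mu',\nu')\|^2$, with the norm of $(L^2_{\widetilde\F})^2$, where
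\begin{align*}
\mathsf Tz&=\big(\sqrt Q\,z,\ \sqrt R\,B^{-1}(\dot z-Az)\big),\\
\mathsf D(\mu',\nu')&=\Big(\sqrt Q\,(X^i+l(\nu')),\ \sqrt R\,\big[B^{-1}(\dot X^i-AX^i-f(\nu')-b(\mu'))+h(\mu')\big]\Big).
\end{align*}
The map $\mathsf D$ is Lipschitz, and $\|\mathsf D(\mu,\nu)\|$ does not depend on $N$. Let $\Pi$ be the orthogonal projection onto the closure of the range of $\mathsf T$, and let $\Pi^\perp=\mathrm{id}-\Pi$.

Lemma \ref{lem:red} holds, with the same proof, for $(\widetilde\F,\xi^i)$ in place of $(\F,\xi)$. So $z=0$ is optimal against $(\mu,\nu)$, which means that $\Pi\mathsf D(\mu,\nu)=0$. By \eqref{lln}, $\|\Pi\mathsf D(\hat\mu^i,\hat\nu^i)\|\le CN^{-1/2}$. Therefore
\begin{equation}\label{upper}
2\mathcal J^i(\hat\alpha^i,\hat{\boldsymbol\alpha}^{-i})=\|\mathsf D(\hat\mu^i,\hat\nu^i)\|^2\le\|\Pi^\perp\mathsf D(\hat\mu^i,\hat\nu^i)\|^2+\frac CN ,
\end{equation}
and all these quantities are bounded uniformly in $N$.

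\textbf{Step 3: deviations.} It suffices to consider deviations $\alpha'$ that do not increase the cost of player $i$. The average $\hat\mu^i$ is unaffected by the deviation and $R\ge\delta$, so $\|\alpha'-\hat\alpha^i\|\le C$. Let $x^j$ be the new states and $V_t=\sum_j|x^j_t-X^j_t|$. Summing the Lipschitz estimates for \eqref{Nstate} over the players gives
\[
V_t\le2K\int_0^t\big(V_s+|\alpha'_s-\hat\alpha^i_s|\big)ds .
\]
By Gronwall's lemma, $\nu'=\nu^{N,i}_{\boldsymbol x}$ satisfies $\|\nu'-\hat\nu^i\|\le\|V\|/(N-1)\le C/N$. Since $x^i-X^i\in\cV^\infty_{\widetilde\F}$,
\[
2\mathcal J^i(\alpha',\hat{\boldsymbol\alpha}^{-i})\ge\|\Pi^\perp\mathsf D(\hat\mu^i,\nu')\|^2\ge\|\Pi^\perp\mathsf D(\hat\mu^i,\hat\nu^i)\|^2-\frac CN .
\]
Comparison with \eqref{upper} proves the theorem.
\end{proof}

\end{document}
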